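# A SHORT PROOF OF THE REGRET BOUND FOR NON-CONVEX ONLINE-WITHIN-ONLINE META LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Online-Within-Online (OWO) meta learning, a learner solves $T$ online tasks of $m$ rounds each, and tunes its within-task algorithm on the tasks already finished. For bounded non-convex losses, Guan & Xiong (2024) tune the initialization and step size of exponential weights and obtain the task-averaged regret bound $O((\frac{\log T}{T}+V)\sqrt m)$, where $V$ measures task similarity. Their proof analyzes the two hyper-parameters with different tools and joins the results through a reduction theorem. We give a one-page proof that uses no external regret theorem. Both updates are running means, and one scalar telescoping inequality handles both: once with $2\sqrt x$, and once, pointwise, with $-x\log x$. The algorithm is unchanged, and the step-size constant improves from $D^7/B^6$ to $D^4/B^3$. The dependence on the first step size, which the original statement leaves implicit, becomes explicit. The same step-size inequality also yields their bound for piecewise Lipschitz losses, with the task similarity taken over the feasible set of their algorithm.

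## 1 Introduction

Meta learning uses experience from earlier tasks to make a new task easier (Thrun & Pratt, 1998). In its Online-Within-Online (OWO) form, tasks arrive one after another and each task is itself an online problem (Alquier et al., 2017; Denevi et al., 2019; Khodak et al., 2019). Performance is measured by the regret averaged over tasks, which should be small when the tasks resemble each other.

For non-convex losses, the usual within-task algorithm is Exponentially Weighted Aggregation (EWA), and the meta-learner chooses its initial distribution and its step size. Balcan et al. (2021) studied this problem for piecewise Lipschitz losses. The main theorem of Guan & Xiong (2024, Thm 3) gives the faster rate $O((\frac{\log T}{T}+V)\sqrt m)$ against distributional comparators, without any Lipschitz condition.

The original proof is the only one we know. Besides the single-task EWA bound, it has three parts: (1) a strong convexity analysis of the step size, resting on a primal-dual theorem of Shalev-Shwartz & Kakade (2008); (2) a separate analysis of the initialization in the space of measures, resting on a theorem on functional Bregman divergences (Frigyik et al., 2008) and the Follow-The-Leader (FTL) lemma; (3) a reduction theorem that combines the two regret bounds.

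We replace the three parts by one inequality about real numbers. The squared step size is a running mean, and so is the density of the initialization at each point. In both cases the cost of a task is a tangent line, drawn at the current mean and evaluated at the new observation. Such costs telescope.

Our contributions are three-fold: **(1)** We prove the main theorem of Guan & Xiong (2024) from one scalar lemma. Appendix A contains the whole argument, including the EWA bound. **(2)** The resulting bound is sharper and covers every first step size. **(3)** As a by-product, we recover their piecewise Lipschitz bound and clarify which task similarity it holds for.

## 2 Related Work

**Regret Bounds for Online-Within-Online Meta Learning.** The strategy of tuning hyper-parameters on a regret upper bound of the form $v+f_t/v$ is due to Khodak et al. (2019). They treat FTL on Bregman divergences by coupling it with a strongly convex problem, and analyze a regularized FTL rule for the step size in the same spirit. Balcan et al. (2021) carry the strategy to piecewise Lipschitz losses, and Khodak et al. (2023) to bandit feedback. Meunier & Alquier (2021) learn the prior or the learning rate of EWA on a finite set. The algorithms and rates considered here are those of Guan & Xiong (2024). Our Proposition 2 is their Proposition 4 with a different proof.

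**Regret Bounds for Running Means.** Writing a loss as the tangent of a concave function is the representation of proper losses due to Savage (1971). Telescoping formulas for the regret of running means go back at least to Azoury & Warmuth (2001). The closest form to ours is the summation by parts of Huang et al. (2017, Props 3.1–3.2). Fichtl et al. (2026) give a related equality for regularized leaders under proper losses. Our Lemma 1 is a scalar inequality version of this known device, and we claim no novelty for it. What we add is that this scalar version suffices for the whole theorem, including its infinite-dimensional part.

## 3 Preliminary

Let $\Theta\subset\mathbb R^d$ be a compact action space, $\mathcal P(\Theta)$ the set of probability measures on it, and $[m]=\{1,\dots,m\}$. Losses are measurable maps $\ell:\Theta\to[0,M]$, and $\langle\rho,\ell\rangle=\int\ell\,\mathrm d\rho$. If $\rho\ll\pi$ have densities $q,p$ with respect to a measure $\mu$, then

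$$\mathrm{KL}(\rho\|\pi)=\int q\log\frac qp\,\mathrm d\mu,\qquad \chi^2(\rho\|\pi)=\int\frac{(q-p)^2}{p}\,\mathrm d\mu,$$

where $0\log(\cdot)=0$ and $0/0=0$. Both are $+\infty$ if $\rho\not\ll\pi$. The inequality $\log x\le x-1$ gives $0\le\mathrm{KL}\le\chi^2$.

**Online Learning.** EWA with initialization $\rho_1$ and step size $\lambda>0$ plays $\rho_i$ in round $i$, pays $\langle\rho_i,\ell_i\rangle$, and sets $\rho_{i+1}(\mathrm d\theta)\propto e^{-\lambda\ell_i(\theta)}\rho_i(\mathrm d\theta)$.

**Online-Within-Online Meta Learning.** Task $t\in[T]$ has losses $\ell_{t1},\dots,\ell_{tm}$. The learner runs EWA from $\rho_{t1}$ with step size $\lambda_t=v_t/(M\sqrt m)$, and is compared with a distribution $\rho_t^*$ that may depend on the whole task. The task-averaged regret is

$$\bar R_{T,m}=\frac1T\sum_{t=1}^T\sum_{i=1}^m\langle\rho_{ti}-\rho_t^*,\ell_{ti}\rangle .$$

## 4 Regret Bounds for Non-Convex Online Meta Learning

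Put $f_t=\mathrm{KL}(\rho_t^*\|\rho_{t1})$. The classical EWA bound, reproved in Lemma A.1, gives

$$\bar R_{T,m}\le\frac{M\sqrt m}{T}\sum_{t=1}^T\Big(v_t+\frac{f_t}{v_t}\Big).\tag{1}$$

We bound this sum in terms of $\sum_tf_t$, and then bound $\sum_tf_t$. Both steps use the next lemma.

**Lemma 1** *Let $\varphi$ be differentiable on an interval $I$, with tangent lines $\tau_a(x)=\varphi(a)+\varphi'(a)(x-a)$. Suppose that $\tau_a(b)-\varphi(b)\le c(a)(b-a)^2$ for all $a,b\in I$. Let $a_1,x_1,\dots,x_T\in I$ and $a_{t+1}=\frac1t\sum_{s\le t}x_s$. Then*

$$\sum_{t=1}^T\tau_{a_t}(x_t)\le T\varphi(a_{T+1})+\sum_{t=1}^T\frac{c(a_t)(x_t-a_t)^2}{t}.$$

The summand $v_t+f_t/v_t$ in Eq. (1) is the tangent to $2\sqrt x$ at $v_t^2$, evaluated at $f_t$. This gives the step-size bound.

**Proposition 1** *Let $0<B\le D$ and $f_1,\dots,f_T\in[B^2,D^2]$. Let $v_1>0$ and $v_{t+1}=(\frac1t\sum_{s\le t}f_s)^{1/2}$. Write $C_1=(v_1-\sqrt{f_1})^2/v_1$ for the cost of the first step size. Then*

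$$\sum_{t=1}^T\Big(v_t+\frac{f_t}{v_t}\Big)\le2\sqrt{T\sum_{t=1}^Tf_t}+\frac{D^4\log T}{4B^3}+C_1 .$$

*Moreover, $C_1\le D^4/(4B^3)$ whenever $v_1\in[B,D]$.*

Table 1: Ingredients of the two proofs of the main theorem.

| Step | Guan & Xiong (2024) | This paper |
|---|---|---|
| Single task | Cited from Alquier (2021, Thm 2.1) | Proved in Lemma A.1 |
| Step size | Strong convexity and gradient bounds, then Shalev-Shwartz & Kakade (2008, Cor 1) | Lemma 1 |
| Initialization | Frigyik et al. (2008, Thm II.1), the FTL lemma, Jensen's inequality | Lemma 1 at each point |
| Combination | Reduction theorem, optimized over comparator step sizes | Substitution |

### 4.1 Regret Bounds for Non-Convex Non-Lipschitz Functions

The algorithm is Algorithm 2 of Guan & Xiong (2024). It starts from $\rho_{11}\in\mathcal P(\Theta)$ and $v_1>0$, runs EWA on each task, and after task $t$ makes the FTL updates

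$$\rho_{t+1,1}=\frac1t\sum_{s=1}^t\rho_s^*,\qquad v_{t+1}^2=\frac1t\sum_{s=1}^t\mathrm{KL}(\rho_s^*\|\rho_{s1}).\tag{2}$$

Their pseudo code takes $\rho_t^*=\rho_{tm}$. Our analysis allows any choice of $\rho_t^*$. The task similarity is $V^2=\inf_{\rho\in\mathcal P(\Theta)}\frac1T\sum_t\mathrm{KL}(\rho_t^*\|\rho)$. Applying Lemma 1 to the densities at each $\theta$ and integrating gives the following bound.

**Proposition 2** *Suppose that $\chi^2(\rho_t^*\|\rho_{t1})<\infty$ for all $t\in[T]$, with $\rho_{t1}$ as in Eq. (2). Then for every $\rho\in\mathcal P(\Theta)$,*

$$\sum_{t=1}^T\mathrm{KL}(\rho_t^*\|\rho_{t1})\le\sum_{t=1}^T\mathrm{KL}(\rho_t^*\|\rho)+\sum_{t=1}^T\frac{\chi^2(\rho_t^*\|\rho_{t1})}{t}.$$

Substituting Proposition 2 into Proposition 1 gives the main theorem.

**Theorem 1** *Let the losses take values in $[0,M]$ and use the updates (2). Suppose that $\chi^2(\rho_t^*\|\rho_{t1})\le G^2$ and $0<B^2\le\mathrm{KL}(\rho_t^*\|\rho_{t1})\le D^2$ for all $t\in[T]$. Then, whatever the value of $v_1>0$,*

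$$\bar R_{T,m}\le\Big(2\sqrt{V^2+\frac{G^2(\log T+1)}{T}}+\frac{D^4\log T}{4TB^3}+\frac{C_1}{T}\Big)\sqrt mM.\tag{3}$$

*In particular, if $C_1\le D^7/(4B^6)$, as holds for every $v_1\in[B,D]$, then*

$$\bar R_{T,m}\le\Big(\frac{D^7(\log T+1)}{4TB^6}+\min\Big\{\frac{G^2(\log T+1)}{VT},\,2G\sqrt{\frac{\log T+1}{T}}\Big\}+2V\Big)\sqrt mM.\tag{4}$$

**Remark 1** ***(Comparison with the original statement)*** **(1)** Eq. (4) is the bound of Guan & Xiong (2024, Thm 3), with the same constants. When $V=0$, the first entry of the minimum is read as $+\infty$. **(2)** Their pseudo code allows any $\lambda_1>0$, but their proof also needs the condition $C_1\le D^7/(4B^6)$, which is exactly the case $T=1$ of their Proposition 5. Without a condition on $v_1$, Eq. (4) is false (Example C.1), while Eq. (3) remains valid. **(3)** The coefficient of $\log T/T$ in the step-size term of Eq. (3) is smaller than theirs by the factor $(D/B)^3$.

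### 4.2 Regret Bounds for Non-Convex Piecewise Lipschitz Functions

This section is not needed for Theorem 1. It applies Proposition 1 to the other regret bound of Guan & Xiong (2024, Thm 2).

Here $\rho_t^*$ is the point mass at a minimizer $\theta_t^*$ of $\sum_i\ell_{ti}$. As in their analysis, the ball $\Theta_t$ of radius $m^{-\beta}$ around $\theta_t^*$ is taken to lie in $\Theta$. Let $\nu$ be the uniform distribution on $\Theta$, and $\omega_d$ the volume of the unit ball. For $\alpha\in(0,\frac12)$, suppose that $\gamma=m^{d\beta}/T^\alpha\le1$, and put

$$\kappa=\gamma\nu(\Theta_t)=\frac{\omega_d}{T^\alpha\mathrm{vol}(\Theta)},\qquad D^2=\log\frac1\kappa,\qquad B^2=\log\frac1{1-\gamma+\kappa}.$$

Let $\Delta=\{\rho\in\mathcal P(\Theta):\rho\ge\gamma\nu\}$, $f_t(\rho)=-\log\rho(\Theta_t)$ and $\eta=\kappa/\sqrt T$. Their Algorithm 1 uses

$$\rho_{t1}=\arg\min_{\rho\in\Delta}\Big\{\mathrm{KL}(\rho\|\nu)+\eta\sum_{s<t}f_s(\rho)\Big\},\qquad v_1^2=D^2-\log\gamma,\qquad v_{t+1}^2=\frac1t\sum_{s\le t}f_s(\rho_{s1}).\tag{5}$$

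Finally, define

$$k_t=\max_{\|\theta-\theta'\|_2\le m^{-\beta}}\big|\{i\in[m]:\ell_{ti}(\theta)-\ell_{ti}(\theta')>L\|\theta-\theta'\|_2\}\big|,\qquad g=Lm^{1-\beta}+\frac MT\sum_{t=1}^Tk_t .$$

For $\beta$-dispersed piecewise $L$-Lipschitz losses, $\mathbb Ek_t=\tilde O(m^{1-\beta})$ by definition. Hence $\mathbb Eg=\tilde O((L+1)m^{1-\beta})$ for fixed $M$.

**Theorem 2** *Assume $B>0$. Let $\rho^*$ minimize $\sum_tf_t$ over $\Delta$, and put $V^2=\frac1T\sum_tf_t(\rho^*)$. For every realization of the losses, the updates (5) satisfy*

$$\bar R_{T,m}\le g+\Big(\frac{D^4(\log T+1)}{4TB^3}+\min\Big\{\frac\delta V,2\sqrt\delta\Big\}+2V\Big)\sqrt mM,\qquad\delta=\frac{\mathrm{vol}(\Theta)(\mathrm{KL}(\rho^*\|\nu)+1)}{\omega_dT^{1/2-\alpha}}.$$

**Remark 2** Enlarging $D^4/B^3$ to $D^7/B^6$ gives the bound of Guan & Xiong (2024, Thm 2), for the comparator $\rho^*\in\Delta$ of their Proposition 2. Their text defines $V$ by a minimum over all distributions. Under that reading the bound is false (Example C.2), because leaving $\Delta$ has a cost. Balcan et al. (2021, Thm 3.2) include such a cost in their analysis.

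## 5 Conclusion

We proved the $O((\frac{\log T}{T}+V)\sqrt m)$ bound for non-convex OWO meta learning by applying one scalar inequality twice. The proof uses the fact that the meta-updates are averages, and never the fact that they solve optimization problems. Since Lemma 1 asks only for a bound on the gap between a function and its tangents, it may also be useful for other hyper-parameters that are learned by averaging.

## References

Pierre Alquier. Non-exponentially weighted aggregation: Regret bounds for unbounded loss functions. In *ICML*, 2021.

Pierre Alquier, The Tien Mai, and Massimiliano Pontil. Regret bounds for lifelong learning. In *AISTATS*, 2017.

Katy S. Azoury and Manfred K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

Maria-Florina Balcan, Mikhail Khodak, Dravyansh Sharma, and Ameet Talwalkar. Learning-to-learn non-convex piecewise-Lipschitz functions. In *NeurIPS*, 2021.

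Giulia Denevi, Dimitris Stamos, Carlo Ciliberto, and Massimiliano Pontil. Online-within-online meta-learning. In *NeurIPS*, 2019.

Maximilian Fichtl, Cristóbal Guzmán, and Nishant A. Mehta. Calibeating for general proper losses: A Bregman divergence approach. *arXiv:2605.17269*, 2026.

Yoav Freund and Robert E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

Bela A. Frigyik, Santosh Srivastava, and Maya R. Gupta. Functional Bregman divergence and Bayesian estimation of distributions. *IEEE Transactions on Information Theory*, 54(11):5130–5139, 2008.

Jiechao Guan and Hui Xiong. Improved regret bounds for non-convex online-within-online meta learning. In *ICLR*, 2024.

Ruitong Huang, Tor Lattimore, András György, and Csaba Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. *arXiv:1702.03040*, 2017.

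Mikhail Khodak, Maria-Florina Balcan, and Ameet Talwalkar. Adaptive gradient-based meta-learning methods. In *NeurIPS*, 2019.

Mikhail Khodak, Ilya Osadchiy, Keegan Harris, Maria-Florina Balcan, Kfir Y. Levy, Ron Meir, and Zhiwei Steven Wu. Meta-learning adversarial bandit algorithms. In *NeurIPS*, 2023.

Dimitri Meunier and Pierre Alquier. Meta-strategy for learning tuning parameters with guarantees. *arXiv:2102.02504*, 2021.

Leonard J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

Shai Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4(2):107–194, 2012.

Shai Shalev-Shwartz and Sham M. Kakade. Mind the duality gap: Logarithmic regret algorithms for online optimization. In *NeurIPS*, 2008.

Sebastian Thrun and Lorien Pratt. *Learning to Learn*. Kluwer Academic Publishers, 1998.

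# APPENDIX

## A Proofs of the Regret Bound for Bounded Non-Lipschitz Functions

The first lemma is classical, and its proof is the relative entropy argument of Freund & Schapire (1999). Taking $\lambda=v_t/(M\sqrt m)$ and averaging over tasks gives Eq. (1).

**Lemma A.1** *For every $\rho\in\mathcal P(\Theta)$, EWA satisfies $\sum_{i=1}^m\langle\rho_i-\rho,\ell_i\rangle\le\lambda M^2m+\mathrm{KL}(\rho\|\rho_1)/\lambda$.*

**Proof.** We may assume $\mathrm{KL}(\rho\|\rho_1)<\infty$. Since $\log z\le z-1$, and $e^{-x}\le1-x+x^2$ for $x\ge0$,

$$\mathrm{KL}(\rho\|\rho_{i+1})-\mathrm{KL}(\rho\|\rho_i)=\lambda\langle\rho,\ell_i\rangle+\log\langle\rho_i,e^{-\lambda\ell_i}\rangle\le\lambda\langle\rho-\rho_i,\ell_i\rangle+\lambda^2M^2 .$$

Sum over $i$ and use $\mathrm{KL}(\rho\|\rho_{m+1})\ge0$. □

**Proof of Lemma 1.** For every $t\ge1$ we have $x_t=ta_{t+1}-(t-1)a_t$, that is, $a_{t+1}-a_t=(x_t-a_t)/t$. Since $\tau_{a_t}$ is affine,

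$$\tau_{a_t}(x_t)=t\,\tau_{a_t}(a_{t+1})-(t-1)\varphi(a_t)\le t\varphi(a_{t+1})-(t-1)\varphi(a_t)+\frac{c(a_t)(x_t-a_t)^2}{t}.$$

Sum over $t$. □

**Proof of Proposition 1.** Take $\varphi(x)=2\sqrt x$ on $[B^2,D^2]$. Then

$$\tau_a(x)=\sqrt a+\frac{x}{\sqrt a},\qquad\tau_a(b)-\varphi(b)=\frac{(\sqrt b-\sqrt a)^2}{\sqrt a}\le\frac{(b-a)^2}{4B^3}.$$

The choice $a=v_1^2$, $b=f_1$ gives the claim about $C_1$.

For the main inequality, the first summand equals $2\sqrt{f_1}+C_1$. For fixed numbers $f_t$, the other summands do not involve $v_1$. We may therefore assume $v_1^2=f_1$ and $C_1=0$. Lemma 1 with $x_t=f_t$ and $a_t=v_t^2$ gives

$$\sum_{t=1}^T\Big(v_t+\frac{f_t}{v_t}\Big)\le2Tv_{T+1}+\sum_{t=2}^T\frac{(f_t-v_t^2)^2}{4B^3t}\le2\sqrt{T\sum_{t=1}^Tf_t}+\frac{D^4\log T}{4B^3}.\qquad\square$$

**Proof of Proposition 2.** For a number $r>0$, take $\varphi(x)=x\log(r/x)+x-r$ on $(0,\infty)$. The inequality $\log z\le z-1$ shows that $\varphi\le0$, and also gives the last step in

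$$\tau_a(x)=x\log\frac ra+a-r,\qquad\tau_a(b)-\varphi(b)=b\log\frac ba+a-b\le\frac{(b-a)^2}{a}.$$

We may assume that every $\mathrm{KL}(\rho_t^*\|\rho)$ is finite. Let $q_t,p_t,r$ be densities of $\rho_t^*,\rho_{t1},\rho$ with respect to $\mu=\rho+\rho_{11}+\sum_t\rho_t^*$, with $p_{t+1}=\frac1t\sum_{s\le t}q_s$. At a point $\theta$ where all densities are positive, Lemma 1 with $x_t=q_t(\theta)$ and $a_t=p_t(\theta)$ gives

$$\sum_{t=1}^T\Big(q_t\log\frac r{p_t}+p_t-r\Big)\le\sum_{t=1}^T\frac{(q_t-p_t)^2}{t\,p_t}.\tag{6}$$

At the other points, add $\varepsilon$ to all densities, which preserves the averaging relation, and let $\varepsilon\downarrow0$. The divergences are finite, so $q_t=0$ almost everywhere on $\{p_tr=0\}$. As $\varepsilon\log\varepsilon\to0$, Eq. (6) holds $\mu$-almost everywhere.

Now integrate Eq. (6). The term $p_t-r$ has integral zero. The term $q_t\log\frac r{p_t}=q_t\log\frac{q_t}{p_t}-q_t\log\frac{q_t}{r}$ has integral $\mathrm{KL}(\rho_t^*\|\rho_{t1})-\mathrm{KL}(\rho_t^*\|\rho)$. The right side has integral $\sum_t\chi^2(\rho_t^*\|\rho_{t1})/t$. □

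**Proof of Theorem 1.** Put $\delta=G^2(\log T+1)/T$. Taking the infimum over $\rho$ in Proposition 2 gives $\frac1T\sum_tf_t\le V^2+\delta$. Substituting this into Proposition 1 and Eq. (1) gives Eq. (3). Eq. (4) follows from $D^4/B^3\le D^7/B^6$ and

$$2\sqrt{V^2+\delta}\le2V+\min\{\delta/V,\,2\sqrt\delta\},\tag{7}$$

which is checked by squaring. □

## B Proof of the Regret Bound for Bounded Piecewise Lipschitz Functions

**Proof of Theorem 2.** Write $f_t=f_t(\rho_{t1})$. Every $\rho\in\Delta$ satisfies $\kappa\le\rho(\Theta_t)\le1-\gamma+\kappa$, so $f_t\in[B^2,D^2]$.

**(1) The single task.** The conditional distribution $\pi_t=\rho_{t1}(\cdot\mid\Theta_t)$ has $\mathrm{KL}(\pi_t\|\rho_{t1})=f_t$. For $\theta\in\Theta_t$ we have $\sum_i(\ell_{ti}(\theta)-\ell_{ti}(\theta_t^*))\le Lm^{1-\beta}+Mk_t$. Lemma A.1 with comparator $\pi_t$ therefore gives Eq. (1), for the present $f_t$, with $g$ added on the right.

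**(2) The initialization.** This is the standard analysis of Follow-The-Regularized-Leader. Averaging a density over the cells cut out by the balls seen so far preserves $\Delta$ and the corresponding $f_s$. By Jensen's inequality, it does not increase $\mathrm{KL}(\cdot\|\nu)$. So Eq. (5) agrees with the discretized rule of Balcan et al. (2021) and Guan & Xiong (2024), and we may work in the finite simplex of the cells cut out by $\Theta_1,\dots,\Theta_T$.

On this simplex, $\mathrm{KL}(\cdot\|\nu)$ is $1$-strongly convex for $\|\cdot\|_1$ (Shalev-Shwartz, 2012, Example 2.5). Each $f_t(\cdot)$ is convex and $1/\kappa$-Lipschitz on $\Delta$. Let $\Phi_t$ be the objective in Eq. (5). For $\rho\in\Delta$ and $u=\|\rho-\rho_{t1}\|_1$,

$$\Phi_{t+1}(\rho)=\Phi_t(\rho)+\eta f_t(\rho)\ge\min_\Delta\Phi_t+\frac{u^2}2+\eta f_t-\frac{\eta u}\kappa\ge\min_\Delta\Phi_t+\eta f_t-\frac{\eta^2}{2\kappa^2}.$$

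Minimize over $\rho$ and sum over $t$. Using $\min_\Delta\Phi_1=0$, $\min_\Delta\Phi_{T+1}\le\Phi_{T+1}(\rho^*)$ and $\eta=\kappa/\sqrt T$, we obtain

$$\frac1T\sum_{t=1}^Tf_t\le V^2+\frac{\mathrm{KL}(\rho^*\|\nu)+1/2}{\kappa\sqrt T}\le V^2+\delta .$$

**(3) The step size.** Since $\kappa\le\gamma\le1$, we have $D\le v_1\le\sqrt2D$. The AM-GM inequality gives $B(\sqrt2D-B)\le D^2/2$, so

$$C_1\le\frac{(\sqrt2D-B)^2}{D}\le\frac{D^3}{4B^2}\le\frac{D^4}{4B^3}.$$

Proposition 1 and Eq. (7) finish the proof. □

## C Examples for Remarks 1 and 2

**Example C.1** ***(Eq. (4) needs a condition on the first step size)*** Take $T=M=1$, $\Theta=\{0,1\}$, $\rho_{11}$ uniform, $\ell_{1i}(\theta)=\theta$, $\lambda_1=1/(m-1)$ and $\rho_1^*=\rho_{1m}$. Then

$$\rho_{1i}(\{1\})=\frac1{1+e^{(i-1)/(m-1)}} .$$

Thus $\rho_1^*$ does not depend on $m$, the constants $B,D,G$ can be chosen independently of $m$, and $V=0$. The right side of Eq. (4) is $O(\sqrt m)$. Every round has non-negative regret, and at least $m/2$ rounds have regret at least $\frac1{1+\sqrt e}-\frac1{1+e}$. The left side is therefore $\Omega(m)$.

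**Example C.2** ***(Theorem 2 needs a comparator in $\Delta$)*** Take $\Theta=[-1,1]$, $\ell_{ti}(\theta)=|\theta|$, $L=M=\beta=1$, $\alpha=1/4$ and $T=m^4$. Then $\gamma=1$, $g=1$ and $B^2=D^2=\log m$. Every task starts from $\nu$ with step size $\lambda=\sqrt{(\log m)/m}$.

The uniform distribution $\rho^*$ on $[-1/m,1/m]$ is an unconstrained minimizer, with $V=0$ and $\delta=(\log m+1)/m$. With these values, the bound would be polylogarithmic in $m$.

However, whenever $\lambda(i-1)\le1$, the density of $\rho_{ti}$ is at least $1/(2e)$, so round $i$ has regret at least $1/(2e)$. For large $m$ there are at least $1/\lambda$ such rounds. Hence $\bar R_{T,m}\ge\frac1{2e}\sqrt{m/\log m}$.
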